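\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Noisy time series generation by random feed-forward networks near threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time series generated by a perceptron or committee machine whose $N$ inputs are its own past outputs, corrupted by Gaussian noise of variance $\sigma^2$. The units are hyperbolic tangents and the input weights are independent Gaussian variables. We let $N\to\infty$ at a small fixed distance $\tau$ above the bifurcation, where the number of unstable modes is a power of $N$. We prove that the stationary signal is nevertheless dominated by a single tone, and that the attractor dimension is one for any fixed number of hidden units. The width of the attractor is of order $1/\sqrt{\log N}$. A tone whose growth rate is a fraction $\mu>1/2$ of the largest one has mean first passage time $\exp\{[(2\mu-1)^2/6+o(1)]N\tau^2/\sigma^2\}$, and there are $N^{(1+o(1))\tau}$ such tones; here $o(1)$ vanishes with $\tau$. The same law, with $\mu=1$, holds for a perceptron with two equal non-resonant Fourier components. In this limit it replaces the exponent proportional to $\tau\sqrt N$ that was proposed earlier.
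\end{abstract}

\maketitle

\section{Introduction}

A feed-forward network becomes a sequence generator (SGen) when each output is appended to its input window. This is how a trained predictor is run to make long forecasts. One would like to know what such a network produces after a long time when its weights have no special structure, and how long that behaviour survives in the presence of noise.

We first recall what is known. Simulations with random weights show that a perceptron settles on one peak of the power spectrum of its weights \cite{bitgen,kinzel}. Kanter, Kessler, Priel and Eisenstein \cite{sgen} constructed asymptotic solutions for weights with a few Fourier components. They concluded that the attractor dimension ($AD$) is typically one for a perceptron and at most the number of hidden units for a two-layer network; see also \cite{eindor}. Priel, Kanter and Kessler \cite{pkk} added noise. For one Fourier component they found an attractor of width $1/\sqrt N$. For two components they reduced the switching problem to a noisy map, and with the help of simulations arrived at a mean first passage time proportional to $(N/\tau)\exp(\mathrm{const}\cdot\tau\sqrt N)$. They left open the case of unequal or numerous attractors, and expected their approach to apply only if the number of attractors does not grow with $N$.

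Random weights lie outside this framework. At any small fixed distance above threshold, the number of unstable modes grows as a power of $N$, and no spectral gap separates them from the rest. Moreover, exhibiting a one-frequency solution does not show that the network spends its time near it. To our knowledge, neither the selection of one frequency nor an escape law has been proved for random weights.

We prove both for Gaussian weights, in an interval of gains above threshold that does not shrink with $N$. In the stationary state all hidden units carry the same tone, and $AD=1$. Thus the bound by the number of hidden units is not attained by a random committee machine near threshold. The width of the attractor decays only as $1/\sqrt{\log N}$. We also find the escape exponent of every tone, to leading order in $\tau$. It depends on the variable $\tau\sqrt N$ identified in \cite{pkk}, but quadratically.

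Several ingredients are borrowed. The two-mode potential and its saddle appear in \cite{pkk}, and cubic equations of mode competition are classical in laser theory \cite{lamb}. Amplitude equations have been justified rigorously for noisy systems with finitely many critical modes \cite{bh}, and switching among many orbits of delayed phase oscillators is analyzed in \cite{dhuys}. The scale $\sqrt{N\log N}$ is that of Salem and Zygmund \cite{sz}. The observation that an extreme peak constrains the neighbouring Fourier coefficients in $\ell^2$ is used by Sen and Vir\'ag \cite{sv}. We also use the small-gain idea of control theory \cite{zames}, the isoperimetric approach to large deviations \cite{ledoux}, and the scheme of Freidlin and Wentzell \cite{fw}. The main new steps are a reduction that is valid from arbitrary initial conditions, and an analysis of the competition that is uniform in the number of modes.

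The results are stated in section \ref{prel}. Section \ref{weights} describes the spectrum of the weights, and section \ref{ampl} derives the amplitude equations. Escape times and the stationary state are treated in section \ref{escape}, and the dimension and width in section \ref{dim}. Section \ref{disc} contains a discussion.

\section{Preliminaries}\label{prel}

\subsection{The model}

The network has $M$ hidden units, and $M=1$ is the perceptron. The updating is sequential:
\begin{equation}
h_m^t=(K_mS)^t=\sum_{j=1}^N w_{mj}S^{t-j},\qquad
S^t=\frac1M\sum_{m=1}^M\tanh h_m^t+\sigma\eta^t ,
\end{equation}
\begin{equation}
w_{mj}=g\sqrt{\frac{M}{N\log N}}\;J_{mj},\qquad g=1+\tau .
\end{equation}
All $J_{mj}$ and $\eta^t$ are independent standard Gaussians. The weights are quenched. A statement holds for \emph{typical weights} if it holds on a set of weights whose probability tends to one as $N\to\infty$. Since $\tanh$ is bounded, the joint density of the next $N$ outputs has a positive lower bound independent of the past. By Doeblin's theorem there is a unique stationary state, and it is approached from every initial condition.

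Put $v_m=\tanh h_m$ and $y_m=h_m-v_m$. Dropping the index $m$ means averaging over it, so that $h=KS$ and $S=v+\sigma\eta$. Bold letters denote whole families, as in $\mathbf h=(h_m)$. The relevant scales are
\begin{equation}
\Theta=\frac N{2\tau},\qquad \mathcal N=\frac{N\tau^2}{\sigma^2},\qquad \kappa=\frac{\sigma}{\sqrt{\log N}} .
\end{equation}
We call $s=t/\Theta$ the slow time, and intervals such as $[0,T]$ refer to it. On a given interval, $\|f\|_p^p=\Theta^{-1}\sum_t|f^t|^p$, with a further average over $m$ for families. We write $\|\cdot\|=\|\cdot\|_2$. The \emph{segment} of a run is $\mathbf h$ restricted to $-\Theta<t\le0$.

Constants $C,c$ depend only on $M$ and on parameters chosen before $\tau$, while $C_\tau$ may also depend on $\tau$. The symbol $o_N$ denotes a quantity that vanishes as $N\to\infty$ at fixed $\tau,\sigma$. The symbol $o(1)$ denotes one that is arbitrarily small when first $\tau$ is small and then $N$ is large. Constants in front of negative powers of $N$ may depend on $\tau,\sigma$.

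\subsection{Modes and amplitudes}

Let $p(\rho)=\sum_jw_j\rho^{-j}$. The linearization at $S=0$ has the characteristic equation $p(\rho)=1$. Its roots of the form
\[
\rho_k=\exp(i\omega_k+\lambda_k/N),\qquad 0<\omega_k<\pi,\quad |\lambda_k|\le\sqrt\tau ,
\]
will be called \emph{modes}. We put $\mu_k=\lambda_k/2\tau$ and label the modes so that $\mu_1\ge\dots\ge\mu_n$. The amplitude of a mode is a tapered Fourier coefficient of the input window:
\begin{equation}
Z_k(t)=\frac4N\sum_{j=1}^N\Gamma_{kj}S^{t-j},\qquad \Gamma_{kj}=\sum_{j'=j}^Nw_{j'}\rho_k^{\,j-j'} .
\end{equation}
Since $\Gamma_{k1}=\rho_k$ and $\Gamma_{k,j+1}=\rho_k(\Gamma_{kj}-w_j)$, we have exactly
\begin{equation}\label{rec}
Z_k(t+1)=\rho_k\Big[Z_k(t)+\frac4N(S^t-h^t)\Big].
\end{equation}
We also write $H=\mathcal HS=\sum_k\re Z_k$ and $\zeta_k=e^{-i\omega_kt}Z_k(t)/(2\sqrt\tau)$. The vector $\zeta$ is regarded as a step function of $s$ with values in $\mathbb C^n$, and $|\zeta|$ is its Euclidean norm.

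\subsection{Results}

\begin{theorem}[One tone, dimension one]\label{thm1}
Fix $M\ge1$ and $\epsilon>0$. There is $\tau_0>0$ such that the following holds for every fixed $0<\tau<\tau_0$ and $\sigma>0$, for typical weights. Each mode can be assigned a closed curve $\mathcal C_k$ of length at most $C_\tau$ in the space of segments so that, in the stationary state, with probability $1-o_N$ there are a mode $k$ with $\mu_k\ge1-\epsilon$ and a phase $\theta$ for which:
\begin{enumerate}
\item[(a)] $\|h_m-2\sqrt\tau\cos(\omega_kt+\theta)\|\le\epsilon\sqrt\tau$ on the segment, for every $m$;
\item[(b)] the segment lies within $C_\tau\kappa$ of $\mathcal C_k$;
\item[(c)] $|Z_k|$ remains the largest amplitude for the next $e^{(1/6-\epsilon)\mathcal N}$ steps.
\end{enumerate}
The order of the width in (b) is sharp. Given at most $N$ curves of length at most $N$, depending only on the weights, the segment is at distance at least $\kappa/10$ from all of them with probability $1-o_N$.
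\end{theorem}

Define the barrier
\begin{equation}
b(\mu)=\tfrac16\,[\max(2\mu-1,0)]^2 .
\end{equation}

\begin{theorem}[Number and lifetime of the tones]\label{thm2}
Fix $M\ge1$ and $\epsilon>0$. For all sufficiently small fixed $\tau>0$, all $\sigma>0$ and typical weights:
\begin{enumerate}
\item[(a)] $\mu_1\le1+\epsilon$. For $0\le\mu\le1-\epsilon$, the number of modes with $\mu_k\ge\mu$ lies between $N^{(2-2\mu-\epsilon)\tau}$ and $N^{(2-2\mu+\epsilon)\tau}$.
\item[(b)] Let $k$ be any mode with $\mu_k>0$, and start from the tone
\begin{equation}\label{init}
S^t=2\sqrt{\mu_k\tau}\cos\omega_kt,\qquad -N\le t<0 .
\end{equation}
Let $T_k$ be the first $t\ge1$ at which $|Z_l|\ge|Z_k|$ for some $l\ne k$. Then $\mathbb ET_k$ lies between $e^{(b(\mu_k)-\epsilon)\mathcal N}$ and $e^{(b(\mu_k)+\epsilon)\mathcal N}$. So does $T_k$, with probability $1-o_N$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Two Fourier components]\label{cor}
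Let $M=1$ and $w_j=(2g/N)[\cos(2\pi\ell_1j/N)+\cos(2\pi\ell_2j/N)]$. Assume that $\ell_i/N\to\alpha_i\in(0,1/2)$, with $1,\alpha_1,\alpha_2$ rationally independent. For small fixed $\tau$ and large $N$ there are two modes, both with $\mu_k=1+o(1)$, and $\log\mathbb ET_k=(1/6+o(1))N\tau^2/\sigma^2$.
\end{corollary}

\section{Properties of the random weights}\label{weights}

\subsection{The spectrum}

The peaks that matter are almost as high as a Gaussian spectrum allows. This forces them to have a common shape and rules out resonances between them. Put
\[
P_m(\omega)=\sum_jw_{mj}e^{-i\omega j},\qquad P(\omega)=p(e^{i\omega}),\qquad R(\omega)=\sum_j\frac jN\,w_je^{-i\omega j}.
\]

\begin{lemma}\label{spec}
For small $\tau$ and typical weights:
\begin{enumerate}
\item[(a)] Uniformly in $\omega$, both $M^{-1}\sum_m|P_m|^2$ and $|P|^2+12|R-P/2|^2$ are at most $g^2+o_N$.
\item[(b)] If $\re P(\omega)\ge1-c\sqrt\tau$, then $\omega$ is within $C\tau^{1/4}/N$ of some $\pm\omega_k$.
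\item[(c)] $n\le N^{1/100}$, and Theorem \ref{thm2}(a) holds.
\item[(d)] Every combination of one to six distinct $\omega_k$, with non-zero integer coefficients of modulus at most $\log N$, is at distance at least $N^{-1/2}$ from $2\pi\mathbb Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a real array $a=(a_{mj})$ let $|a|^2$ be the mean of its squared entries. The variable $X(a)=M^{-1}\sum w_{mj}a_{mj}$ is Gaussian with variance $g^2|a|^2/\log N$. On any given family of $N^{r+o_N}$ arrays with bounded $|a|$, a union bound gives
\begin{equation}\label{union}
X(a)\le g\sqrt{2r}\,|a|+o_N
\end{equation}
for typical weights. We take frequencies on a grid of mesh $1/(N\log N)$, and phases and coefficients on grids of mesh $1/\log N$. Bernstein's inequality $\|P'\|_\infty\le N\|P\|_\infty$, applied also to $P_m$ and $R$, makes the rounding errors $o_N$.

(a) Frequencies within $(\log N)/N$ of $0$ or $\pi$ form a family with $r=0$, so all the transforms are $o_N$ there. Elsewhere use $r=1$ with the arrays
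\[
\re\big[z_me^{-i\omega j}\big]\quad\text{and}\quad \re\big[(z+z'\sqrt{12}\,(j/N-1/2))\,e^{-i\omega j}\big],
\]
where $M^{-1}\sum|z_m|^2=|z|^2+|z'|^2=1$. Both have $|a|^2=1/2+o_N$, and (a) follows by optimizing the coefficients.

(b) Let $F(z)=p(e^{i\omega+z/N})$. By the maximum principle $F$ is bounded for $|z|\le3$, so its derivatives are bounded for $|z|\le2$. Suppose that $\re P(\omega)\ge1-\delta$, with $\delta\ge\tau$ small. Then (a) gives $|P-1|^2\le5\delta$ and $|R-1/2|\le C\sqrt\delta$. Since $F'(0)=-R$,
\begin{equation}\label{shape}
F'(z)=-\tfrac12+O(\sqrt\delta+|z|).
\end{equation}
Thus $F$ is injective on a disc of fixed radius $2\nu$, and it takes the value $1$ at a point
\begin{equation}\label{root}
z=2\,(P(\omega)-1)\,(1+O(\sqrt\delta)).
\end{equation}
Here $|z|\le C\sqrt\delta$ and $|\re z|\le C\delta$. Taking $\delta=c\sqrt\tau$ proves (b).

(c) Each mode has $|P(\omega_k)-1|\le C\sqrt\tau$. Injectivity shows that the frequencies of distinct modes are at least $\nu/N$ apart. Equation (\ref{root}) gives $P(\omega_k)=1+\mu_k\tau(1+o(1))$, so $\mu_1\le1+o(1)$. At a grid frequency away from $0,\pi$, the probability that $|P|\ge x$ is at most $N^{-x^2/g^2+o_N}$. For $x=1+\mu\tau$ we have $1-x^2/g^2=(2-2\mu+o(1))\tau$. Markov's inequality now gives the upper count, and in the same way $n\le N^{C\sqrt\tau}$.

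For the lower count, note that the $P(2\pi l/N)$ with $0<l<N/2$ are independent circular Gaussians of variance $g^2/\log N$. Let $x=1+\mu\tau$ with $0\le\mu<1$. For large $N$, each of them lies within $\tau^2$ of $x$ with probability at least $N^{-x^2/g^2}$. Typically at least $\frac14N^{1-x^2/g^2}$ of them do so. By (\ref{root}) they yield distinct modes with $\mu_k=\mu+o(1)$. Finitely many values of $\mu$ suffice, by monotonicity.

(d) For $\ell\le6$ distinct modes, choose phases so that the array $a_{mj}=\sum_{i=1}^\ell\cos(\omega_{k_i}j+\theta_i)$ has
\[
X(a)=\sum_i|P(\omega_{k_i})|\ge\ell\,(1-C\sqrt\tau).
\]
Pairs of frequencies at a distance between $\nu/N$ and $(\log N)/N$ form a family with $r=1$. For them $|a|^2\le1+\sup_{x\ge\nu/2}|\sin x/x|+o_N<2-c$. By (\ref{union}), no such pair consists of two modes when $\tau$ is small. Hence all the $\pm\omega_k$ are $(\log N)/N$ apart, and $|a|^2=\ell/2+o_N$. The $\ell$-tuples that violate (d) form a family with $r=\ell-1/2$. For them (\ref{union}) gives $X(a)\le g\ell\sqrt{1-1/(2\ell)}+o_N$, which is again too small.
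\end{proof}

From now on the weights are fixed. They satisfy Lemma \ref{spec} and, by the law of large numbers, $\sum_jw_j^2=(g^2+o_N)/\log N$ and $\sum_jw_{mj}^2=M(g^2+o_N)/\log N$.

\subsection{Filtering and averaging}

By (\ref{rec}), the filter $S\mapsto Z_k$ has the transfer function
\[
D_k(\rho)=\frac{4\rho_k}N\,\frac{1-p(\rho)}{\rho-\rho_k}.
\]
For $|\log|\rho||\le1/N$ it satisfies $|D_k|\le C/(1+N|\rho-\rho_k|)$. By Lemma \ref{spec}(c,d), all roots except the nearest contribute $o_N$ in total. Together with (\ref{shape}), this gives:

\medskip\noindent
(F) \emph{In this annulus $\sum_k|D_k|\le C$. The transfer function of $\mathcal H$ is bounded there, and equals $1+O(\tau^{1/4})$ within $C\tau^{1/4}/N$ of any $\rho_k$ or $\bar\rho_k$.}
\medskip

In the same way, the initial state (\ref{init}) has $\zeta(0)=\sqrt{\mu_k}\,\hat e_k+o(1)$, where $\hat e_k$ is the $k$th unit vector.

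\medskip\noindent
(A) \emph{Take a product of at most six sums $\sum_{k,\pm}a^t_{k,\pm}e^{\pm i\omega_kt}$, in which each coefficient has supremum and total variation bounded independently of $N$. In $\Theta^{-1}\sum_t$ of this product, the terms whose frequencies do not cancel in pairs contribute $O(N^{-2/5})$.}
\medskip

Indeed, summation by parts and Lemma \ref{spec}(d) bound each such term by $O(N^{-1/2})$, and there are at most $(2n)^6$ terms.

\subsection{Typical and rare noise}

Call a sequence $\xi$ on an interval \emph{typical} if each restriction $\xi'$ of it to at most $N$ consecutive steps, extended by zero, satisfies
\[
\sum_t(K_m\xi')^2\le4MN\kappa^2,\quad \sum_t\xi'^2\le4N\sigma^2,\quad
\Big|\sum_te^{-i\omega_kt}\xi'^t\Big|\le N^{3/5},\quad \sup_t|Z_k[\xi'](t)|\le N^{-2/5}
\]
for all $m,k$. Here $Z_k[\xi']$ is the filter $Z_k$ applied to $\xi'$. For $\xi=\sigma\eta$, the quantities inside the last two moduli are Gaussian with variances $O(N)$ and $O(1/N)$. The square roots of the first two sums are $C\sigma$-Lipschitz in $\eta$. Gaussian concentration and a union bound show that $\sigma\eta$ is typical with probability $1-o_N$ on any interval of at most $N^2$ steps.

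The \emph{cost} of a sequence $u$ is
\[
I(u)=\frac{\sum_t(u^t)^2}{2\sigma^2\mathcal N}=\frac{\|u\|^2}{4\tau^3}.
\]
We say that the noise on an interval has cost at most $I$ if $\sigma\eta=u+\xi$ there, with $I(u)\le I$ and $\xi$ typical.

We use two facts about a set $A$ of standard Gaussian measure at least $1/2$ \cite{ledoux}. Its Euclidean $r$-neighbourhood has measure at least $1-e^{-r^2/2}$. If $A=-A$, its translate by $x$ has measure at least $\frac12e^{-|x|^2/2}$. Hence
\begin{equation}\label{ld}
\mathbb P(\text{cost}>I)\le e^{-I\mathcal N},\qquad
\mathbb P(\sigma\eta-u\text{ is typical})\ge\tfrac12e^{-I(u)\mathcal N}.
\end{equation}

\section{Amplitude equations}\label{ampl}

\subsection{An energy inequality}

The linear part amplifies by at most $1+O(\tau)$, and the transfer function can only attenuate. A signal that sustains itself must therefore lose little at each stage. The next lemma expresses this in a form that applies both to one run and to the difference of two runs.

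Fix $t_0\le t_1$, and let a tilde denote multiplication by $e^{(t-t_1)/\Theta}1_{t\le t_1}$.

\begin{lemma}\label{energy}
Let the real sequences $d_m,u,\xi$ vanish for $t<t_0-N$, where $\xi$ is a sum of at most two typical sequences. Let $f_m=q_md_m$ with $q_m^t\ge0$, and $q_m^t=0$ for $t<t_0$. Suppose that
\begin{equation}\label{sector}
d_m+f_m=K_m(d+u+\xi)\qquad(t_0\le t\le t_1).
\end{equation}
Put $B^2=\|\tilde{\mathbf d}\|^2+\tau^{-2}(\|\tilde u\|^2+\kappa^2)+\tau^{-1}\|\tilde{\mathbf d}1_{t<t_0}\|^2$. Then
\begin{equation}
\langle\tilde{\mathbf d},\tilde{\mathbf f}\rangle+\|\tilde{\mathbf f}\|^2\le C\tau B^2,\qquad
\|\tilde d_m-\widetilde{\mathcal Hd}\|\le C\tau^{1/4}B .
\end{equation}
\end{lemma}

\begin{proof}
All the filters are causal. The weight therefore only replaces their transfer functions by the values on the circle $|\rho|=e^{-1/\Theta}$, which changes $P_m$ by $O(\tau)$. The terms $K_mu$ and $K_m\xi$ have weighted norm at most $C\tau B$. Taking norms in (\ref{sector}), using Lemma \ref{spec}(a) and adding the initial window, we get
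\[
\|\tilde{\mathbf d}+\tilde{\mathbf f}\|^2\le\|\tilde d\|^2+C\tau B^2 .
\]
The left side equals $\|\tilde d\|^2+\|\tilde{\mathbf d}-\tilde d\|^2+2\langle\tilde{\mathbf d},\tilde{\mathbf f}\rangle+\|\tilde{\mathbf f}\|^2$. Its last three terms are non-negative, so each is at most $C\tau B^2$. This proves the first claim. It also gives
\[
\langle\tilde d,\tilde f\rangle=\langle\tilde{\mathbf d},\tilde{\mathbf f}\rangle-\langle\tilde{\mathbf d}-\tilde d,\tilde{\mathbf f}\rangle\ge-C\tau B^2 .
\]
Now average (\ref{sector}) over $m$ and pair it with $\tilde d$. The initial window again contributes at most $C\tau B^2$. With $\tilde K$ the weighted filter, we obtain
\[
\langle\tilde d,(1-\tilde K)\tilde d\rangle\le C\tau B^2 .
\]
The symbol of $1-\tilde K$ has real part at least $-C\tau$ everywhere, and at least $c\sqrt\tau$ outside the bands of Lemma \ref{spec}(b). By Plancherel's theorem, the part of $\tilde d$ outside these bands has squared norm at most $C\sqrt\tau B^2$. The second claim follows from (F) and the bound on $\tilde{\mathbf d}-\tilde d$.
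\end{proof}

\subsection{The reduction}

The limiting equations are
\begin{equation}\label{amp}
\frac{d\zeta_k}{ds}=\big(\mu_k-2|\zeta|^2+|\zeta_k|^2\big)\zeta_k+U_k(s).
\end{equation}
A solution will be called a \emph{path}, and its cost is $\frac12\int|U|^2ds$. The quantity $Q=|\zeta|^2$ obeys $\dot Q\le4Q-2Q^2+|U|^2$. Thus paths with bounded initial value and cost remain bounded for all time. On bounded sets the cubic term has a Lipschitz constant independent of $n$, and $\mu_k\le2$. All Gronwall estimates below are therefore uniform in $n$ and in the $\mu_k$. The equations are invariant under a separate rotation of each $\zeta_k$, so the origin of time is arbitrary.

Call a step \emph{regular} in either of two cases:
\begin{enumerate}
\item[(i)] the run began at least $\Theta/\tau$ steps earlier, from any state, and the noise in the last $\Theta/\tau$ steps has cost at most $1$;
\item[(ii)] the run began more recently, from (\ref{init}), and the noise since then has cost at most $1$.
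\end{enumerate}
In a stationary run, or a run from (\ref{init}), each step is regular with probability at least $1-e^{-\mathcal N}$.

\begin{proposition}\label{red}
Fix $T$ and $L$. Suppose that step $0$ is regular and $|\zeta(0)|\le L$.
\begin{enumerate}
\item[(a)] If the noise on $[0,T]$ has cost at most $I\le1$, then $\zeta$ stays within $o(1)$ of a path with the same initial value and cost at most $(1+o_N)I$.
\item[(b)] Given a path on $[0,T]$ with this initial value and cost $I\le1$, the conditional probability that $\zeta$ stays within $o(1)$ of it is at least $e^{-(I+o_N)\mathcal N}$.
\end{enumerate}
In case (i) one always has $|\zeta(0)|\le L_0$, where $L_0$ depends only on $M$.
\end{proposition}

\begin{proof}
Write the past and future noise together as $u+\xi$, so that $\|u\|^2\le C\tau^3$. Apply Lemma \ref{energy} with $d_m=v_m$, $f_m=y_m$ for $t\ge t_0$, and $t_1=T\Theta$. In case (i), the initial window consists of the first $N$ of the preceding $\Theta/\tau$ steps. There $d_m=v_m$ is bounded by $1$ and the weight is $O(e^{-1/\tau})$. In case (ii) it is the window (\ref{init}), where we put $d_m=S$. In both cases $B^2\le\|\tilde{\mathbf v}1_{t\ge t_0}\|^2+C\tau$.

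Since $v_my_m\ge v_m^4/3$, the Cauchy--Schwarz inequality and the lemma give
\[
\|\tilde{\mathbf v}1_{t\ge t_0}\|^2\le C\langle\tilde{\mathbf d},\tilde{\mathbf f}\rangle^{1/2}\le C\sqrt\tau B .
\]
Hence $B\le C\sqrt\tau$. Using (F) for the contribution of $u$, and typicality for that of $\xi$, we conclude that
\begin{equation}\label{apriori}
\|v_m\|_4^4+\|y_m\|^2\le C\tau^2,\qquad \|v_m-H\|\le C\tau^{3/4},\qquad \int|\zeta|^2ds\le C .
\end{equation}
These bounds hold on $[0,T]$, and in case (i) on $[-1,T]$.

Where $|h_m|\le1$ we have $|y_m-v_m^3/3|\le C|v_m|^{10/3}$. The remaining set has measure at most $C\tau^2$ in slow time, and on it $|y_m-v_m^3/3|\le|y_m|$. H\"older's inequality gives
\begin{equation}\label{cubic}
\|y_m-v_m^3/3\|_{6/5}\le C\tau^{5/3},\qquad \|y_m\|_{6/5}\le C\tau^{3/2}.
\end{equation}

Iterating (\ref{rec}) yields the exact formula
\begin{equation}\label{duh}
\zeta_k(s)=e^{\mu_ks}\zeta_k(0)+\tau^{-3/2}\mathcal D_k[\sigma\eta-y](s),\qquad
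\mathcal D_k[f](s)=\frac1\Theta\sum_{0\le t'<t}e^{\mu_k(s-s')-i\omega_kt'}f^{t'} .
\end{equation}
By (A), for any unit vector $a$ the function $\sum_ka_ke^{\mu_k(s-s')-i\omega_kt'}$ has $6$-norm at most $C$ on $0\le t'<t$. By duality,
\begin{equation}\label{dual}
|\mathcal D[f](s)|\le C\|f\|_{6/5}.
\end{equation}
Typicality and summation by parts give $|\mathcal D[\xi]|=O(N^{-1/3})$. It follows from (\ref{cubic})--(\ref{dual}) that $|\zeta|\le C$ on $[0,T]$. In case (i), (\ref{apriori}) with $T=0$ provides a time in $[-1,0]$ at which $|\zeta|\le C$. Starting (\ref{duh}) at that time proves $|\zeta(0)|\le L_0$.

By (\ref{rec}), the total variation of each $\zeta_k$ is bounded independently of $N$. So (A) applies to $H=\sqrt\tau\sum_k(\zeta_ke^{i\omega_kt}+\text{c.c.})$, and gives $\|H\|_4\le C\sqrt\tau$. Interpolating between the $2$-norm and the $4$-norm, we find $\|v_m-H\|_{18/5}\le C\tau^{1/2+1/36}$. Consequently
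\[
\|y-H^3/3\|_{6/5}\le C\tau^{3/2+1/36}.
\]
By (\ref{dual}), we may replace $y$ by $H^3/3$ in (\ref{duh}) with an error $o(1)$. By (A), only the resonant part of $H^3/3$ contributes to $\mathcal D_k$, and this part is $\tau^{3/2}(2|\zeta|^2-|\zeta_k|^2)\zeta_ke^{i\omega_kt}$.

It remains to convert $u$ into $U$. Divide the interval into blocks of about $N^{3/4}$ steps. On each block the $2n$ exponentials $e^{\pm i\omega_kt}$ have a normalized Gram matrix within $o_N$ of the identity in operator norm. Let $U_k$ be the block mean of $\tau^{-3/2}e^{-i\omega_kt}u^t$. Bessel's inequality gives $\frac12\int|U|^2\le(1+o_N)I(u)$. Since a block has slow length $O(N^{-1/4})$,
\[
\tau^{-3/2}\mathcal D_k[u](s)=\int_0^se^{\mu_k(s-s')}U_k(s')\,ds'+O(N^{-1/8})
\]
for each $k$, and the error is $o_N$ in $\mathbb C^n$. Thus $\zeta$ satisfies the integral form of (\ref{amp}) up to $o(1)$. Gronwall's inequality proves (a).

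For (b), replace the given $U$ by its block means. This does not increase the cost and changes the path by $o_N$. Put $u=2\tau^{3/2}\re\sum_kU_ke^{i\omega_kt}$. Then $I(u)\le I+o_N$, and the construction above returns $U$ up to $o_N$. Apply the proof of (a) on the event that $\sigma\eta-u$ is typical, and use (\ref{ld}).
\end{proof}

\section{Escape from a tone}\label{escape}

By Lemma \ref{spec}(c), both $\mu_1$ and $\mu_2$ are $1+o(1)$. In (\ref{amp}) we replace them, and any other $\mu_k>1$, by $1$. This changes paths on bounded intervals, and the numbers $b(\mu_k)$, by $o(1)$. We may thus assume that $\mu_k\le\mu_1=\mu_2=1$.

\subsection{The reduced model}

Tone $k$ is the circle of equilibria $\mathcal T_k=\{\sqrt{\mu_k}e^{i\theta}\hat e_k\}$. Write $r=|\zeta_k|$, $\varrho^2=|\zeta|^2-r^2$ and $\mu=\mu_k$, and put
\[
G_k=r^2-\varrho^2-(1-\mu).
\]
Let $U^\perp$ denote the components of $U$ other than $U_k$. Equation (\ref{amp}) implies
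\begin{equation}\label{two}
\dot r\ge(\mu-r^2-2\varrho^2)r-|U_k|,\qquad \dot\varrho\le(1-2r^2-\varrho^2)\varrho+|U^\perp| .
\end{equation}
The drift on the right is $-\frac12\nabla W$, where
\begin{equation}
W(r,\varrho)=\frac34\Big(r^2+\varrho^2-\frac{1+\mu}3\Big)^2-\frac14G_k^2 .
\end{equation}
For $\mu>1/2$, the critical points of $W$ in the quadrant are the origin, the two tones $(\sqrt\mu,0)$ and $(0,1)$, and a saddle on $G_k=0$. At the saddle $W=0$, at the first tone $W=-b(\mu)$, and at the origin $W>0$.

\begin{lemma}\label{up}
Let $\mu_k\ge1/2$ and $0<\alpha<1/10$.
\begin{enumerate}
\item[(a)] A path that starts within $2\alpha$ of $\mathcal T_k$ and reaches $\{G_k\le2\alpha\}$ costs at least $b(\mu_k)-C\alpha$, with $C$ absolute.
\item[(b)] Given $L,\alpha,\alpha'>0$, there is $T$ with the following property. A path with $|\zeta(0)|\le L$ and cost at most $1$ that stays in $\{G_k\ge\alpha/2\}$ on $[0,T]$ comes within $\alpha'$ of $\mathcal T_k$ at some time in $[1,T]$. If $U=0$, it is within $\alpha'$ at time $T$.
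\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $G_k\le2\alpha$ initially, then $b(\mu_k)\le C\alpha$ and there is nothing to prove. Otherwise let $(\bar r,\bar\varrho)$ solve (\ref{two}) with equalities, from the same initial point. In the quadrant, each drift decreases with the other variable. The comparison theorem for competitive systems \cite{smith} gives $r\ge\bar r$ and $\varrho\le\bar\varrho$ while $\bar r>0$. So the barred solution reaches $G_k=2\alpha$ no later than the path does, and then $W\ge-\alpha^2$. Initially $W\le-b(\mu_k)+C\alpha$. Along the barred solution,
\[
\dot W\le-\tfrac12|\nabla W|^2+|\nabla W||U|\le\tfrac12|U|^2 ,
\]
and (a) follows.

(b) For $U=0$, (\ref{two}) gives $\frac d{ds}\log(\varrho/r)\le-G_k$. In $\{G_k\ge\alpha/4\}$, therefore, $\varrho$ decays exponentially and $r^2\ge\alpha/4$. The exact equation $\dot r=(\mu-r^2-2\varrho^2)r$ then gives $r\to\sqrt\mu$. So the distance to $\mathcal T_k$ is at most $\alpha'/2$ after a uniform time $T_1\ge1$. In general take $T=jT_1$. One of the $j$ pieces has cost at most $1/j$. For large $j$, the path on that piece is as close as we wish to an unforced one.
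\end{proof}

The next lemma excludes all traps other than tones, including states in which the energy is spread thinly over very many modes. It is essential that its time $T$ does not depend on $n$.

\begin{lemma}\label{down}
Given $L,\alpha,\epsilon>0$ there is $T$, independent of $n$ and of the $\mu_k$, with the following property. From any point with $|\zeta|\le L$, some path of cost at most $\epsilon$ comes within $\alpha$ of a tone $\mathcal T_l$ with $\mu_l\ge1/3$. For each $k\in\{1,2\}\setminus\{l\}$, this path can be continued to within $\alpha$ of $\mathcal T_k$ at a further cost of at most $b(\mu_l)+\epsilon$. The total time is at most $T$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the weak modes.} Put $x_l=|\zeta_l|^2$. On $[0,1]$ push $\zeta_1$ outward with $|U_1|=\sqrt\epsilon$. This costs $\epsilon/2$ and ensures $x_1(1)\ge c\epsilon$. Then set $U=0$. Call $l$ \emph{weak} if $\mu_l\le-1$ or $x_l(1)\le x_1(1)/2$. At most $n_0=C/\epsilon$ modes are not weak, and mode $1$ is among them.

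Weak modes of the first kind obey $\dot x_l\le-2x_l$. For those of the second kind,
\[
\frac d{ds}\log\frac{x_l}{x_1}=2(\mu_l-1+x_l-x_1)\le-x_1 ,
\]
since this inequality preserves the condition $x_l\le x_1/2$. Their total energy is at most $(C/\epsilon)\,x_1(s)\exp(-\int_1^sx_1)$. The integral of this bound over $[1,\infty)$ is at most $C/\epsilon$. Hence, for any $\delta>0$, the weak modes have norm at most $\delta$ at some time before $1+C/(\epsilon\delta^2)$.

\emph{Step 2: reaching a tone.} Consider the system without the weak modes. After a rotation its coordinates are real. It is the gradient flow of a multiple of the coercive function
\[
V=-\sum\mu_lx_l+\Big(\sum x_l\Big)^2-\tfrac12\sum x_l^2 .
\]
There are finitely many equilibria, because on each support the $x_l$ solve a non-singular linear system. So every orbit converges. An equilibrium with two non-zero coordinates is linearly unstable, since $V$ is strictly concave under a transfer of energy between them. The origin and the tones with $\mu_l<1/2$ are linearly unstable to mode $1$. By the centre-stable manifold theorem \cite{shub}, the points attracted to a linearly unstable equilibrium form a null set. A forcing of cost at most $\epsilon/2$ moves the orbit off these sets. It then converges to a tone with $\mu_l\ge1/2$.

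Fix a target distance $\alpha'\le\alpha$, and stop when the distance to the tone is $\alpha'/2$. By Gronwall's inequality, the same forcing achieves distance $\alpha'$, with $\mu_l\ge1/3$, for nearby initial points and parameters. It also does so in the presence of any further modes of small enough total norm. The data with at most $n_0$ modes, bounded coordinates and $\mu_l\in[-1,1]$, $\mu_1=1$, form a compact set. A finite cover gives a uniform time and a uniform $\delta$, which we use in Step 1. Note that $n_0$ does not depend on $\delta$.

\emph{Step 3: changing the tone.} With only the modes $l$ and $k$ present, the drift is exactly $-\frac12\nabla W$, with $\mu=\mu_l$. If $\mu>1/2$, the two unstable orbits of the saddle lie in $\{W<0\}$, on opposite sides of $G_l=0$. They therefore end at the two tones. We climb the first with $U=\nabla W$, at cost $b(\mu)$, and descend the second freely. Short connections near the equilibria make the time finite, at arbitrarily small extra cost. If $\mu\le1/2$, tone $l$ is not a local minimum of $W$, and tone $k$ is the only lower critical point. An arbitrarily small push then suffices.

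By compactness of $[1/3,1]$ and Gronwall's inequality, these forcings work in a uniform time from a uniform neighbourhood of $\mathcal T_l$ in $\mathbb C^n$. We choose $\alpha'$ in Step 2 smaller than its radius.
\end{proof}

\subsection{First passage times}

Let $\mu_k\ge1/2$ and let $\alpha$ be small. The \emph{core} of tone $k$ is the closed $\alpha$-neighbourhood of $\mathcal T_k$, and its \emph{exterior} is $\{G_k\le\alpha\}$. Take $T$ from Lemma \ref{up}(b), with $L=2$ and $\alpha'=\alpha/2$. Call $t$ a \emph{departure} if $\zeta$ is in the core at step $t$ and, during the next $T\Theta$ steps, either visits the exterior or fails to visit the core. Every passage from the core to the exterior contains a departure, namely its last step in the core.

By Proposition \ref{red}(a) and Lemma \ref{up}, a regular step is not a departure if the subsequent noise has cost below $b(\mu_k)-C\alpha$, for a suitable absolute $C$. Hence (\ref{ld}) gives, for stationary runs and for runs from (\ref{init}),
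\begin{equation}\label{depart}
\mathbb P(t\text{ is a departure from tone }k)\le e^{-(b(\mu_k)-C_0\alpha)\mathcal N},
\end{equation}
with an absolute constant $C_0$.

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
The lower bound is trivial if $\mu_k\le1/2$. Otherwise the run starts in the core and is in the exterior at step $T_k$. So $\mathbb P(T_k\le t)$ is at most $t$ times the bound (\ref{depart}). Choosing $C_0\alpha<\epsilon/2$ gives the lower bound, in probability and in mean.

For the upper bound, take $T$ from Lemma \ref{down}, with $L=L_0$, $\alpha=1/10$ and tolerance $\epsilon/4$. Divide time into blocks of $\Theta/\tau+T\Theta$ steps. Whatever the past, the first part of a block ends at a regular step of type (i) with probability at least $1/2$. From there Lemma \ref{down} leads to some tone. If that tone is $k$, we continue to a tone in $\{1,2\}\setminus\{k\}$. In either case another amplitude overtakes $|Z_k|$, at a total cost of at most $b(\mu_k)+\epsilon/2$. By Proposition \ref{red}(b), each block produces such a step with conditional probability at least $e^{-(b(\mu_k)+2\epsilon/3)\mathcal N}$. Comparison with a geometric variable completes the proof.
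\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $x/N$ be the signed distance of $\omega$ from the nearest of the points $\pm2\pi\ell_i/N$. Then
\[
P=g\int_0^1e^{-ixz}\,dz+o_N,\qquad R=g\int_0^1ze^{-ixz}\,dz+o_N .
\]
Bessel's inequality gives Lemma \ref{spec}(a), and part (b) follows as before. A mode requires $|P-1|\le C\sqrt\tau$, hence small $x$. By injectivity and (\ref{root}) there are exactly two modes, with $\mu_k=1+o(1)$. Rational independence gives Lemma \ref{spec}(d) for coefficients of modulus at most six, which is all that (F) and (A) use. Finally $\sum w_j^2=O(1/N)$, so (\ref{ld}) holds. The preceding proof applies unchanged.
\end{proof}

\subsection{The stationary state}

Fix $0<\gamma\le1/10$, and call a mode \emph{deep} if $\mu_k\ge1-\gamma$. A run is \emph{locked} on a deep mode $k$ if its noise is typical on $[-3\log N,0]$ and $\zeta$ is within $\gamma$ of $\mathcal T_k$ throughout $[-\log N,0]$.

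\begin{proposition}\label{lock}
For small $\tau$, the stationary run is locked on some deep mode with probability $1-o_N$.
\end{proposition}

\begin{proof}
The idea is that a deep tone is entered no more often than it is left. Choose a small $\alpha$ with $C_0\alpha\le\gamma/10$. Let $\mathcal V$ be the union of the sets $\{G_k>\alpha\}$ over deep $k$. Take $T$ from Lemma \ref{down}, with $L=L_0$, radius $\alpha/2$ and tolerance $\gamma/20$. For deep $k$, let $A_k$ be the event that during $[0,T]$ the run visits the exterior of tone $k$ and afterwards its core.

If $j$ disjoint time blocks each contain such a passage, there are at least $j-1$ departures between them. Take expectations over a long stationary run and use (\ref{depart}). This gives
\begin{equation}\label{flux}
\mathbb P(A_k)\le(T\Theta+2)\,e^{-(b(\mu_k)-\gamma/10)\mathcal N}.
\end{equation}

Suppose now that step $0$ is regular and $\zeta(0)\notin\mathcal V$. Lemma \ref{down} leads to a tone $l$. If $l$ is deep, the path began in its exterior, and we put $k=l$. If not, the path has arrived well inside the exterior of tone $1$; we continue it to that tone and put $k=1$. Since $b(1)-b(1-\gamma)\ge\gamma/2$, the cost in both cases is at most $b(\mu_k)-\gamma/3$. By Proposition \ref{red}(b),
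\[
\sum_{k\text{ deep}}e^{(b(\mu_k)-\gamma/4)\mathcal N}\,\mathbb P(A_k\mid\text{past})\ge1
\]
for every such past. Taking expectations and using (\ref{flux}), we find
\[
\mathbb P(\zeta(0)\notin\mathcal V)\le e^{-\mathcal N}+n(T\Theta+2)\,e^{-3\gamma\mathcal N/20}.
\]

This is exponentially small in $N$. So with probability $1-o_N$ the noise is typical on $[-3\log N,0]$ and $\zeta\in\mathcal V$ throughout $[-2\log N,0]$. On each subinterval of fixed length, $\zeta$ is then within $o(1)$ of an unforced path. That path lies in the union of the disjoint open sets $\{G_k>\alpha/2\}$, $k$ deep, and hence in one of them. Overlapping subintervals give the same $k$. Lemma \ref{up}(b) with $\alpha'=\gamma/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a,c)]
Take $\gamma$ small compared with $\epsilon$. In a locked run, Proposition \ref{red}(a) keeps $\zeta$ within $C\gamma$ of a fixed point $e^{i\theta}\hat e_k$ on $[-1,0]$. By (A), $H$ is within $C\gamma\sqrt\tau$ of $2\sqrt\tau\cos(\omega_kt+\theta)$. By (\ref{apriori}), $\|h_m-H\|\le C\tau^{3/4}$. This proves (a).

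For (c), use (\ref{depart}) with $\alpha=\gamma$. With probability $1-o_N$, no deep tone has a departure in the next $e^{(1/6-\epsilon)\mathcal N}$ steps. Then $G_k$ stays positive, so $|Z_k|$ stays the largest amplitude.
\end{proof}

\section{Attractor dimension and width}\label{dim}

\subsection{The phase determines the state}

So far the run is confined to a tube whose radius does not vanish with $N$. To find the dimension at fixed $\tau$, we show that two runs in this tube differ essentially only through their phases.

\begin{proposition}\label{cone}
Let $\gamma$, and then $\tau$, be small enough. Take two runs locked on the same mode $k$, and let $\phi$ be the angle between $\zeta_k(0)$ and $\zeta'_k(0)$. Then their segments satisfy
\begin{equation}\label{lip}
\|\mathbf h-\mathbf h'\|\le C\sqrt\tau\,\phi+C_\tau\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Put $d_m=v_m-v_m'$ and $f_m=y_m-y_m'$. Then $f_m=q_md_m$ with
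\begin{equation}\label{q}
q_m=\int_0^1\frac{v_{m,z}^2}{1-v_{m,z}^2}\,dz\ge0,\qquad v_{m,z}=zv_m+(1-z)v_m' .
\end{equation}
Let $\Delta=\zeta-\zeta'$. Let $\Lambda$ be the maximum of $e^{s/4}|\Delta(s)|$ over the steps in $[-\log N,0]$, and let it be attained at $s_0$.

Apply Lemma \ref{energy} with $u=0$, $t_0=-\Theta\log N$ and $t_1=s\Theta$, where $-\frac12\log N\le s\le0$. The initial window contributes only a negative power of $N$ to $B=B(s)$. For $t\ge t_0$ we have $\mathcal Hd=H-H'+O(N^{-1/3})$. By (A), the squared weighted norm of $H-H'$ is $2\tau\int e^{2(s'-s)}|\Delta(s')|^2ds'+O(N^{-1/3})$. After absorbing the term $C\tau^{1/4}B$, the lemma gives
\begin{equation}\label{Bs}
B(s)\le C\sqrt\tau\,\Lambda e^{-s/4}+C_\tau\kappa .
\end{equation}
Also $\|\mathbf h-\mathbf h'\|\le CB(0)$. So it suffices to prove $\Lambda\le2\phi$ under the assumption $\sqrt\tau\Lambda\ge C_\tau\kappa$.

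Since $\Delta$ is bounded, this assumption implies $s_0\ge-O(\log\log N)$. Put
\[
a=|\Delta(s_0)|\ge\Lambda,\qquad \mathcal I=[s_0-10,\ \min(s_0+10,0)].
\]
On $\mathcal I$ we have $|\Delta|\le e^{5/2}a$ and $B\le C\sqrt\tau a$, and negative powers of $N$ are negligible compared with $a$. We claim that
\begin{equation}\label{claim}
|\Delta(s)|\ge a/2\quad(s\in\mathcal I,\ s\ge s_0),\qquad\text{and}\qquad \phi\ge a/2\quad\text{if }0\in\mathcal I .
\end{equation}
If $0\notin\mathcal I$, the first statement contradicts the maximality at $s_0$, because $e^{5/2}>2$. Hence $0\in\mathcal I$ and $\Lambda\le a\le2\phi$, as required.

To prove (\ref{claim}), note that by Proposition \ref{red}(a) the two runs stay on $\mathcal I$ within $C\gamma$ of fixed points $e^{i\theta}\hat e_k$ and $e^{i\theta'}\hat e_k$. If $a\ge\sqrt\gamma$, this already gives (\ref{claim}).

Suppose that $a<\sqrt\gamma$, and put $\psi^t=2\sqrt\tau\cos(\omega_kt+\theta)$. By (\ref{apriori}) and (A), both $v_m$ and $v_m'$ are within $C\sqrt{\gamma\tau}$ of $\psi$ in the $2$-norm on $\mathcal I$. By interpolation with the $4$-norm, they are within $C\gamma^{1/6}\sqrt\tau$ of it in the $3$-norm. Where $|h_m|,|h_m'|\le1$, equation (\ref{q}) gives
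\[
\big|\sqrt{q_m}-|\psi|\big|\le C\big(|v_m-\psi|+|v_m'-\psi|+|\psi|^3\big).
\]
On this set, by Lemma \ref{energy},
\[
\|(q_m-\psi^2)d_m\|_{6/5}\le\big\|\sqrt{q_m}-|\psi|\big\|_3\,\big(\|\sqrt{q_m}\,d_m\|+\|\psi d_m\|\big)\le C\gamma^{1/6}\tau^{3/2}a .
\]
The complement has measure at most $C\tau^2$. Since $\|f_m\|+\|\psi^2d_m\|\le C\tau a$, it contributes at most $C\tau^{5/3}a$. The lemma also gives $\|d_m-(H-H')\|\le C\tau^{3/4}a$. Altogether,
\[
\|f-\psi^2(H-H')\|_{6/5}\le C\gamma^{1/6}\tau^{3/2}a .
\]

Subtract the formulas (\ref{duh}) for the two runs, started at $s_0-10$, and use (\ref{dual}), (A) and Gronwall's inequality. On $\mathcal I$, the vector $\Delta$ is then within $C\gamma^{1/6}a$ of the solution, with the same initial value, of
\[
\dot\Delta_l=(\mu_l-2)\Delta_l\quad(l\ne k),\qquad \dot\Delta_k=(\mu_k-2)\Delta_k-e^{2i\theta}\bar\Delta_k .
\]
The direction $ie^{i\theta}\hat e_k$ has rate $\mu_k-1=O(\gamma)$. All orthogonal directions have rate at most $-1$. So there is a real number $x$ such that, for $s\ge s_0$ in $\mathcal I$,
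\[
|\Delta(s)-ixe^{i\theta}\hat e_k|\le(e^{-15/2}+C\gamma^{1/6})\,a\le a/100 .
\]
Taking $s=s_0$ gives $|x|\ge0.99a$. Since $\zeta_k$ and $\zeta_k'$ are both within $C\sqrt\gamma$ of $e^{i\theta}$, both parts of (\ref{claim}) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(b)]
For each deep $k$, consider the phases $\arg\zeta_k(0)$ of all runs locked on $k$. Choose a maximal $\kappa$-separated subset of them, and one run for each chosen phase. Join the segments of these runs by straight lines, in the cyclic order of the phases. By (\ref{lip}), this closed curve $\mathcal C_k$ has length at most $C_\tau$ and passes within $C_\tau\kappa$ of every segment locked on $k$. For modes with no locked run, the curve is arbitrary. Proposition \ref{lock} completes the proof.
\end{proof}

The dimension is not smaller than one. Over $N^{3/4}$ steps of a locked run, $\zeta_k$ changes by $o_N$, by (\ref{duh}). Meanwhile the phases $\omega_kt$ become equidistributed, by Lemma \ref{spec}(d) and Weyl's criterion. So $Z_k$ sweeps out a whole circle, and up to $o_N$ it is a $C_\tau$-Lipschitz function of the segment.

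\subsection{Lower bound on the width}

It remains to prove the last statement of Theorem \ref{thm1}. On the last $\Theta-N$ steps of the segment,
\[
\sigma K\eta=h-Kv .
\]
The right side is a $3$-Lipschitz function of the segment. The left side is a centred Gaussian vector whose mean square norm is $(1-2\tau)(g^2+o_N)\kappa^2\ge\kappa^2/2$. Its distance from any fixed vector has at least this second moment, and is a $C\sigma/\sqrt N$-Lipschitz function of $\eta$. By Gaussian concentration, it falls in a given ball of radius $\kappa/2$ with probability at most $e^{-cN/\log N}$. The same bound therefore holds for the segment and a given ball of radius $\kappa/6$. The $\kappa/10$-neighbourhood of $N$ curves of length at most $N$ is covered by $O(N^2/\kappa)$ such balls. A union bound finishes the proof of Theorem \ref{thm1}. \qed

\section{Discussion}\label{disc}

We have shown that a large SGen with Gaussian weights, slightly above threshold, spends almost all of its time on a single tone with $AD=1$. Its unstable modes are polynomially many, but they are free of low-order resonances. Each of them therefore suppresses the others twice as strongly as it suppresses itself, and mixtures cannot persist. Only tones with more than half the maximal growth rate have a barrier on the scale $N\tau^2/\sigma^2$. Only those with nearly the maximal rate are seen in the stationary state.

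Adding hidden units does not raise the dimension in this regime. A peak of the averaged spectrum can approach the height $g$ only if every hidden unit contributes to it almost equally. All the units then saturate on the same signal. This differs from the examples in \cite{pkk}, where each unit is given its own frequency.

The width $1/\sqrt{\log N}$ and the width $1/\sqrt N$ found in \cite{pkk} both reflect the size of $\sigma(\sum_jw_j^2)^{1/2}$. Random weights pass noise at all frequencies, so their attractor is much wider. Only the noise near the modes drives a switch, so the lifetime is still exponential in $N$.

The results are asymptotic. We have not estimated $\tau_0$, and the errors in the spectrum decay only logarithmically in $N$, so the formulas need not be accurate at the sizes used in simulations. The prefactor of the escape time and the phase diffusion constant are not determined here. Nothing is claimed at large gain, where resonances between peaks appear and where chaos has been observed in small networks \cite{chaos}. Whether a large random SGen acquires a higher-dimensional attractor there remains open.

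\end{document}
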